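# The exact exponent of identity testing through invertible noise, with applications to Pauli measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a $\mathrm{poly}(n)$ factor, the worst-case sample complexity of testing identity to a known distribution on strings of length $n$ when every letter is read through a fixed invertible channel. For distance $\epsilon\le c/\sqrt n$ it is $\Lambda^{n/2}/\epsilon^2$, where $\Lambda$ is given by a one-letter entropy formula. In the same range, comparing two $n$-qubit states in a given product basis by single-qubit Pauli measurements has worst-case cost $\kappa^n/\epsilon^2$ up to $\mathrm{poly}(n)$, with $\kappa=3.2035\ldots$. The lower bound extends to quantum identity testing in trace distance, for adaptive Pauli measurements and all $\epsilon\le 1/80$.

## 1 Introduction

Deciding whether two devices prepare the same $n$-qubit state is a basic task in the verification of quantum hardware. It takes $\Theta(2^n/\epsilon^2)$ copies with joint measurements [1, 2]. Against a known state, it takes $\Theta(2^{3n/2}/\epsilon^2)$ copies with measurements on one copy at a time [3, 4]. Both kinds of measurement are entangled across many qubits.

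Yu [5] studied the problem for Pauli measurements. With two-outcome measurements the complexity is $4^n/\epsilon^2$ up to $\mathrm{poly}(n)$. When all $n$ outcome bits are kept, he gave the lower bound $\Omega(3^n/\epsilon^2)$. Acharya, Dharmavarapu, Liu and Yu [6] recently settled the case where one state is maximally mixed. The answer is $\tilde\Theta(\sqrt{10}^{\,n}/\epsilon^2)$, and the lower bound covers all single-qubit measurements chosen adaptively between copies. To our knowledge, this is also the best published lower bound for general states.

The classical problem on $d$ points has complexity $\Theta(\sqrt d/\epsilon^2)$ for a known reference [7, 8], and the uniform reference is the hardest one [9]. Testing from the outputs of a channel has been studied under local privacy [10] and under general information constraints [11]. The lower bounds of [11], and their quantum versions [6, 12], perturb the uniform reference. Estimating a distribution in the maximum norm from noisy strings is known as population recovery [13].

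Noise appears in the quantum problem even with perfect devices. A qubit polarized along $\pm(1,1,1)/\sqrt3$ looks like the same noisy bit along all three Pauli axes. Such states were used for lower bounds on pure-state certification in [14]. This suggests a question: how much does identity testing cost when every letter of every sample is noisy, and which reference is then the hardest?

### 1.1 Our results

A *channel* on $k\ge2$ letters is a $k\times k$ matrix $V$, where $V(x,u)$ is the probability of reading $x$ when the letter is $u$. We always assume that $V$ is invertible. Implicit constants and polynomials may depend on $V$, and a tester must be correct with probability at least $2/3$.

**Problem 1 (noisy identity testing).** Let $p,p'$ be distributions on $[k]^n$ and let $0<\epsilon\le2$. From samples of $V^{\otimes n}p$ and $V^{\otimes n}p'$, distinguish $p=p'$ from $\|p-p'\|_1>\epsilon$.

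Put
$$g_u(z,z')=\sum_xV(x,u)\,V^{-1}(z,x)\,V^{-1}(z',x),$$
and define $\Lambda=\Lambda(V)$ by
$$\ln\Lambda=\max\Big\{H(Z,Z'|U)+H(Z|U)+H(Z)+\mathbb E\ln g_U(Z,Z')^2\Big\}.\tag{1}$$
Here $H$ is entropy in nats. The maximum is over laws of $(U,Z,Z')$ on $[k]^3$ that are symmetric in $Z$ and $Z'$.

**Theorem 1.** *Let $V$ be an invertible channel.*

*(a) If $p'$ is known, Problem 1 can be solved with $O(\Lambda^{n/2}/\epsilon^2)$ samples. If $p'$ is unknown, $O(n\lambda^{-n})$ further samples suffice, where $\lambda=\min_x\frac1k\sum_uV(x,u)$.*

*(b) For all large $n$ there is a known $p'$ for which $\Lambda^{n/2}/(\mathrm{poly}(n)\,\epsilon^2)$ samples are necessary whenever $\epsilon\le1/(1600\sqrt{n\ln k})$.*

Without noise, $\Lambda=k$, which is the classical exponent. For the binary symmetric channel $V_\eta(x,u)=(1+\eta xu)/2$ on $\{\pm1\}$, with $0<\eta<1$ and $\xi=\eta^{-2}$, we will find
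$$\Lambda(V_\eta)=\frac14\min_{|a|<1}\left[\frac{(\xi+3)^2}{1+a}+\frac{(\xi-1)^2}{1-a}+\frac{2(\xi-1)^2}{\sqrt{1-a^2}}\right]>1+\xi^2.\tag{2}$$
The uniform reference needs only $O((1+\xi^2)^{n/2}/\epsilon^2)$ samples. So in the range of Theorem 1(b), it is exponentially easier than the worst case at every noise level. Our hard reference is built from a random code.

The quantum results involve the constant
$$\kappa=\sqrt{\Lambda(V_{1/\sqrt3})}=3.2035\ldots,$$
to be compared with $\sqrt{10}=3.1622\ldots$.

**Problem 2 (identity testing in a product basis).** Given a product basis and copies of $n$-qubit states $\rho$ and $\sigma$, distinguish $\rho=\sigma$ from the case where their outcome distributions in that basis have $\ell_1$ distance greater than $\epsilon$.

**Theorem 2.** *For every product basis and arbitrary unknown states, Problem 2 can be solved with $O(\kappa^n/\epsilon^2)$ copies by nonadaptive Pauli measurements. For some product basis, all large $n$ and $\epsilon\le1/(1600\sqrt n)$, adaptive Pauli measurements need $\kappa^n/(\mathrm{poly}(n)\,\epsilon^2)$ copies. This holds even if $\sigma$ is known and both states are diagonal in that basis.*

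**Problem 3 (quantum identity testing).** Given copies of $n$-qubit states $\rho$ and $\sigma$, distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_1>\epsilon$.

**Theorem 3.** *For all large $n$ and $\epsilon\le1/80$, adaptive Pauli measurements need $\kappa^n/(\mathrm{poly}(n)\,\epsilon^2)$ copies to solve Problem 3, even for a known separable state $\sigma$.*

Thus the base $4$ of [5] cannot be lowered below $\kappa$ by keeping all outcome bits, even if the axes are chosen adaptively qubit by qubit. By Theorem 2, no family of states diagonal in one product basis can give a larger base. We do not prove a matching upper bound for Problem 3 with general states, and Theorem 3 does not cover non-Pauli axes.

## 2 Preliminaries

For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ denote the trace, Hilbert–Schmidt and operator norms. Inequalities between vectors are entrywise.

A *Pauli measurement* measures each qubit of a copy in the eigenbasis of $\sigma_X$, $\sigma_Y$ or $\sigma_Z$. Copies are measured one after another. An *adaptive* tester may choose the next qubit of the current copy, and its axis, from all earlier outcomes.

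A product basis is described by unit vectors $b_1,\dots,b_n\in\mathbb R^3$. Its projectors are $\bigotimes_i(I+z_i\,b_i\cdot\vec\sigma)/2$ for $z\in\{\pm1\}^n$, where $\vec\sigma=(\sigma_X,\sigma_Y,\sigma_Z)$. When every $b_i$ equals $(1,1,1)/\sqrt3$, we call these projectors $T_z$.

**Observation 1.** Every adaptive Pauli measurement of $T_z$ gives an outcome string $x$ with law $V_{1/\sqrt3}^{\otimes n}(x,z)$.

Indeed, $T_z$ is a product state, and each of the three axes gives $x_i=z_i$ with probability $(1+1/\sqrt3)/2$.

All our lower bounds use the next lemma. Tracking the posterior mean follows [15]. Gaussian priors conditioned on convex sets appear in [16], and the Brascamp–Lieb inequality is applied to posteriors in [17].

**Lemma 1.** *Let $\theta$ be a standard Gaussian vector conditioned on a symmetric convex set $\mathcal K$ with nonempty interior. A tester performs $N$ adaptively chosen experiments. Suppose that each available experiment has outcome probabilities $P_\theta(y)=P_0(y)(1+\langle v_y,\theta\rangle)$, where*
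$$\langle v_y,\theta\rangle\ge-\tfrac12\ \text{ on }\mathcal K,\qquad\sum_yP_0(y)\,v_yv_y^T\preceq J$$
*for one fixed matrix $J$. Suppose the tester accepts $\theta=0$ with probability at least $2/3$, and rejects with probability at least $2/3$ on a set of $\theta$ of prior probability at least $0.9$. Then $N\ge1/(3\|J\|_2)$.*

*Proof.* Condition on the internal randomness of the tester. Let $m_t$ and $\Sigma_t$ be the posterior mean and covariance after $t$ steps, so $m_0=0$. The posterior density is the standard Gaussian density times a log-concave function. By the Brascamp–Lieb inequality [18], every such density has covariance at most $I$. Hence $\Sigma_t\preceq I$.

The next outcome has law $P_{m_t}$, and Bayes' rule gives
$$m_{t+1}-m_t=\frac{\Sigma_tv_y}{1+\langle v_y,m_t\rangle}.$$
Since $m_t\in\mathcal K$, the conditional expectation of $\|J^{1/2}(m_{t+1}-m_t)\|_2^2$ is at most $2\,\mathrm{tr}(J\Sigma_tJ\Sigma_t)\le2\|J\|_2^2$. The sequence $m_t$ is a martingale, so $\mathbb E\,m_t^TJm_t\le2t\|J\|_2^2$.

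Also $\mathrm{KL}(P_{m_t}\|P_0)\le\chi^2(P_{m_t}\|P_0)\le m_t^TJm_t$. By the chain rule, the transcript under the prior has relative entropy at most $N^2\|J\|_2^2$ with respect to the transcript under $\theta=0$. Their total variation distance is at least $0.9\cdot\frac23-\frac13>\frac14$. Pinsker's inequality gives $N^2\|J\|_2^2\ge\frac18$. ∎

## 3 Noisy Identity Testing

In this section we prove Theorem 1. Write $W=V^{\otimes n}$ and $d=k^n$. For a nonnegative vector $q$ and a positive distribution $\tau$ on $[k]^n$, define
$$G_q=W^{-1}\mathrm{diag}(q)(W^{-1})^T,\qquad M(q,\tau)=\mathrm{diag}(\tau)^{-1/2}\,G_q\,\mathrm{diag}(\tau)^{-1/2},$$
$$\Phi(q,\tau)=\|M(q,\tau)\|_2^2=\sum_{z,z'}\frac{G_q(z,z')^2}{\tau(z)\tau(z')}.$$
Without noise, $\inf_\tau\Phi(p,\tau)=\|p\|_{2/3}^2$, the square of the quantity studied by Valiant and Valiant [8].

We use three properties.

- $M(q,\tau)$ is positive semidefinite and linear in $q$. Hence $q\le c\,\tilde q$ implies $\Phi(q,\tau)\le c^2\Phi(\tilde q,\tau)$.
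- If $q$ is positive, then $G_q$ is positive definite. So $\Phi(q,\cdot)$ tends to infinity at the boundary of the simplex and has a positive minimizer.
- $G_{Wp}=\sum_up(u)g_u$, where $g_u=g_{u_1}\otimes\cdots\otimes g_{u_n}$ for a string $u$.

The lower bound uses formula (1), and the upper bound uses its dual.

**Lemma 2.** *With the infimum over positive distributions $\nu,h_1,\dots,h_k$ on $[k]$,*
$$\Lambda=\inf_{\nu,h}\ \max_{u\in[k]}\ \sum_{z,z'\in[k]}\frac{g_u(z,z')^2}{\sqrt{\nu(z)\nu(z')h_u(z)h_u(z')}}.\tag{3}$$
*Moreover $g_u(u,u)\ge1$ for every letter $u$, and $\Lambda\ge k$.*

*Proof.* For a symmetric law $\pi$ of $(U,Z,Z')$ supported where $g_U(Z,Z')\ne0$, put
$$f(\pi;\nu,h)=H(Z,Z'|U)+\mathbb E\ln g_U(Z,Z')^2-\mathbb E\ln h_U(Z)-\mathbb E\ln\nu(Z).$$
This function is continuous, concave in $\pi$ and convex in $(\nu,h)$. The laws $\pi$ form a compact convex set. By Sion's minimax theorem, $\max_\pi$ and $\inf_{\nu,h}$ can be exchanged.

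Taking the infimum first gives (1). To take the maximum first, use symmetry to write the last two terms as $-\frac12\mathbb E\ln[\nu(Z)\nu(Z')h_U(Z)h_U(Z')]$. The Gibbs variational principle then gives the logarithm of the maximum in (3), and the optimal law is symmetric.

Finally, $\sum_xV(x,u)V^{-1}(u,x)=1$, so $g_u(u,u)\ge1$ by Jensen's inequality. Taking $U=Z=Z'$ uniform in (1) gives $\Lambda\ge k$. ∎

For the binary symmetric channel, $g_u(z,z')=(1+\xi zz'+uz+uz')/4$. The maximum in (3) is convex in $(\nu,h)$ and invariant under flipping all signs. So we may take $\nu$ uniform and $h_u(z)=(1+auz)/2$, which gives the formula in (2).

By Cauchy–Schwarz, the first two terms in the bracket of (2) sum to at least $2(\xi+1)^2$, with equality only at $a=2/(\xi+1)$. The third is at least $2(\xi-1)^2$, with equality only at $a=0$. This proves the strict inequality.

For $\xi=3$, the substitution $y=\sqrt{(1+a)/(1-a)}$ gives
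$$\kappa^2=\min_{y>0}\Big(5+y+\frac1y+\frac{y^2}2+\frac9{2y^2}\Big).$$
At $y=1.6$ this function equals $10.2628125$ and has derivative $0.0121\ldots$. Its second derivative exceeds $1$ everywhere. Hence $10.2627<\kappa^2<10.2629$.

### 3.1 Upper bound

The tester inverts the channel and estimates $\sum_z(p(z)-p'(z))^2/\tau(z)$. The main task is to choose the weights $\tau$.

**Lemma 3.** *There is a continuous map $p\mapsto\tau_p$ from distributions to positive distributions on $[k]^n$ such that $\Phi(Wp,\tau_p)\le2\Lambda^n$.*

*Proof.* Choose $\nu,h$ for which the maximum in (3) is at most $2^{1/n}\Lambda$, and extend them to strings by taking products. Let $r=\sum_up(u)h_u$, and let $\tau_p(z)$ be proportional to $\sqrt{\nu(z)r(z)}$. Since $\sum_z\sqrt{\nu(z)r(z)}\le1$, Cauchy–Schwarz gives
$$\tau_p(z)\tau_p(z')\ge\sqrt{\nu(z)\nu(z')r(z)r(z')}\ge\sum_up(u)\sqrt{\nu(z)\nu(z')h_u(z)h_u(z')}.$$
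The function $(s,t)\mapsto s^2/t$ is convex for $t>0$. Therefore
$$\Phi(Wp,\tau_p)\le\sum_up(u)\sum_{z,z'}\frac{g_u(z,z')^2}{\sqrt{\nu(z)\nu(z')h_u(z)h_u(z')}}.$$
The inner sum factors over the $n$ positions and is at most $2\Lambda^n$. ∎

These weights depend on $p$, which the tester does not know. A fixed point argument removes this dependence.

**Lemma 4.** *For every distribution $p'$ there is a positive distribution $\tau\ge p'/2$ such that, for all distributions $p$,*
$$\Phi(Wp,\tau)\le8\Lambda^n\sum_u\frac{p(u)^2}{\tau(u)}.$$

*Proof.* Let $e_u$ be the point mass at $u$, and put
$$R_\tau(u,v)=\mathrm{tr}\big[M(We_u,\tau)M(We_v,\tau)\big].$$
This is a Gram matrix with nonnegative entries, and $\Phi(Wp,\tau)=p^TR_\tau p$. Applying
$$2p(u)p(v)\le p(u)^2\frac{\tau(v)}{\tau(u)}+p(v)^2\frac{\tau(u)}{\tau(v)}$$
to each term gives
$$\Phi(Wp,\tau)\le\max_u(R_\tau\tau)(u)\cdot\sum_u\frac{p(u)^2}{\tau(u)}.\tag{4}$$

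Let $c>0$ be a lower bound for all entries of all $\tau_p$. Consider the compact convex set of pairs $(\beta,\tau)$ of distributions with $\tau\ge c/2$. Send $(\beta,\tau)$ to the set of pairs $(\tilde\beta,\tilde\tau)$ such that
$$\tilde\beta\text{ maximizes }\tilde\beta^TR_\tau\tau,\qquad\tilde\tau=\tfrac12\big(p'+\tau_{(\beta+\tau)/2}\big).$$
This map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\beta,\tau)$.

Put $r=(\beta+\tau)/2$. Then $\tau\ge p'/2$ and $\tau\ge\tau_r/2$. Since $R_\tau$ is positive semidefinite,
$$\max_u(R_\tau\tau)(u)=\beta^TR_\tau\tau\le r^TR_\tau r=\Phi(Wr,\tau)\le4\Phi(Wr,\tau_r)\le8\Lambda^n.\qquad∎$$

When $p'$ is unknown, we learn the weights from samples, in the spirit of the flattening method of [19]. Let $w$ be the image under $W$ of the uniform distribution, so $w\ge\lambda^n$. Let $q=W(p+p')/2$.

> **Algorithm 1: an identity test through a known channel**
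>
> **Input:** sample access to $Wp$ and $Wp'$, and $\epsilon$.
>
> **Output:** "Yes" if $p=p'$ and "No" if $\|p-p'\|_1>\epsilon$, each with probability at least $2/3$.
>
> 1. Fix a large constant $L$.
> 2. If $p'$ is known, take $\tau$ from Lemma 4. Otherwise let $\hat q$ be the empirical distribution of $m=\lceil L\lambda^{-n}\ln d\rceil$ samples from $q$, and let $\tau$ minimize $\Phi(\hat q+w,\cdot)$.
> 3. Put $\psi(x)=\mathrm{diag}(\tau)^{-1/2}W^{-1}e_x$ and $N=\lceil L\Lambda^{n/2}/\epsilon^2\rceil$.
> 4. Let $Y$ be the average of $\psi(x)-\psi(x')$ over $N$ fresh independent pairs $x\sim Wp$, $x'\sim Wp'$. Repeat to get an independent copy $Y'$.
> 5. Return "Yes" if $\langle Y,Y'\rangle\le\epsilon^2/2$, and "No" otherwise.

Let $\mu=\mathrm{diag}(\tau)^{-1/2}(p-p')$. By Cauchy–Schwarz, $\|\mu\|_2\ge\|p-p'\|_1$. We claim that, with probability at least $0.9$,
$$\Phi(q,\tau)\le72\Lambda^n\big(1+\|\mu\|_2^2\big).\tag{5}$$

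If $p'$ is known, apply Lemma 4 to $\bar p=p'+(p-p')/2$. Since $p'\le2\tau$, we have $\sum_u\bar p(u)^2/\tau(u)\le4+\|\mu\|_2^2/2$, and (5) follows.

If $p'$ is unknown, Bernstein's inequality gives $|\hat q(x)-q(x)|\le(q(x)+w(x))/2$ except with probability $2e^{-mw(x)/10}$. With probability at least $0.9$ this holds for all $x$. In that case
$$q\le2(\hat q+w),\qquad\hat q+w\le3\cdot\frac{q+w}2.$$
The vector $(q+w)/2$ is the image under $W$ of a distribution. So Lemma 3 and the choice of $\tau$ give $\Phi(q,\tau)\le4\cdot9\cdot2\Lambda^n$, which proves (5).

Now fix $\tau$ satisfying (5). The vector $\psi(x)-\psi(x')$ has mean $\mu$ and covariance $\Gamma\preceq2M(q,\tau)$. Put $t=\max(\epsilon,\|\mu\|_2)$. Using $\epsilon\le2$,
$$\frac{\|\Gamma\|_2}N\le\frac{17\epsilon^2(1+\|\mu\|_2)}L\le\frac{51t^2}L.$$
The statistic $\langle Y,Y'\rangle$ has mean $\|\mu\|_2^2$ and variance
$$\frac{\|\Gamma\|_2^2}{N^2}+\frac{2\mu^T\Gamma\mu}N=O\Big(\frac{t^4}L\Big).$$
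By Chebyshev's inequality, it is within $t^2/2$ of its mean with probability at least $0.9$. The answer is then correct in both cases. This proves Theorem 1(a).

For the binary symmetric channel and uniform $p'$, take $\tau$ uniform instead. By symmetry, every entry of $R_\tau\tau$ equals $\Phi(W\tau,\tau)=(1+\xi^2)^n$. By (4), the same analysis gives the bound $O((1+\xi^2)^{n/2}/\epsilon^2)$ stated in the introduction.

### 3.2 Lower bound

We first find a reference for which no weights do much better than those of Lemma 3. It comes from a random code of rate $I(U;Z)$. As in Wyner's soft covering lemma [20], at this rate the neighborhoods of the codewords spread over a whole type class. The tester therefore cannot gain by concentrating $\tau$ on them.

**Lemma 5.** *There is a positive distribution $p_0$ on $[k]^n$ with $\min_\tau\Phi(Wp_0,\tau)\ge\Lambda^n/\mathrm{poly}(n)$.*

*Proof.* Take an optimal law in (1). Round its probabilities down to multiples of $1/n$, and put the remaining mass on the triple $(1,1,1)$. The result is a symmetric type $\pi$. Since $g_1(1,1)\ge1$, its value in (1) is $\ln\Lambda-O(\ln n/n)$.

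Let $\mathcal U$ and $\mathcal Z$ be the sets of strings whose types are the laws of $U$ and $Z$ under $\pi$. For $u\in\mathcal U$, let $\mathcal T_u$ be the set of pairs $(z,z')$ such that $(u,z,z')$ has joint type $\pi$. Let $\mathcal Z_u\subseteq\mathcal Z$ be the set of first components of these pairs. Both marginals of the uniform law on $\mathcal T_u$ are uniform on $\mathcal Z_u$.

Put $s_0=|\mathcal Z|$, $s_1=|\mathcal Z_u|$ and $s_2=|\mathcal T_u|$. Up to polynomial factors, these equal $e^{nH(Z)}$, $e^{nH(Z|U)}$ and $e^{nH(Z,Z'|U)}$. On $\mathcal T_u$, the quantity $g_u(z,z')^2$ has the constant value $\gamma=\exp(n\,\mathbb E\ln g_U(Z,Z')^2)$. Hence
$$\gamma s_0s_1s_2\ge\Lambda^n/\mathrm{poly}(n).\tag{6}$$

Let $K=\lceil s_0/s_1\rceil\le2s_0/s_1$. Independently draw $u^{(1)},\dots,u^{(K)}$ uniformly from $\mathcal U$ and $c_1,\dots,c_K$ uniformly from $(0,1)$. The random coefficients will prevent cancellation between codewords. Put
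$$\tilde p=\frac1K\sum_jc_j\,e_{u^{(j)}},\qquad G=G_{W\tilde p}=\frac1K\sum_jc_j\,g_{u^{(j)}}.$$
Let $\omega$ be the average of the uniform laws on the sets $\mathcal T_{u^{(j)}}$, and let $\omega_1$ be its marginal. For every $\tau$, Jensen's inequality gives
$$\ln\Phi(W\tilde p,\tau)\ge\mathbb E_\omega\ln\frac{G(z,z')^2}{\omega(z,z')\tau(z)\tau(z')}\ge\mathbb E_\omega\ln G(z,z')^2+H(\omega)+2H(\omega_1).\tag{7}$$
The right side does not involve $\tau$. We bound its expectation over the code and the coefficients.

For every real $t$, $\int_0^1\ln|c+t|\,dc\ge-\ln(2e)$. So for $(z,z')\in\mathcal T_{u^{(j)}}$, integrating over $c_j$ alone gives
$$\mathbb E\ln G(z,z')^2\ge\ln\frac{\gamma}{4e^2K^2}.$$

By permutation symmetry, a fixed $z\in\mathcal Z$ lies in $\mathcal Z_{u^{(j)}}$ with probability $s_1/s_0$. A fixed pair therefore lies in $\mathcal T_{u^{(j)}}$ with probability at most $s_1/s_0$. Separating equal and distinct codeword indices gives
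$$\mathbb E\|\omega\|_2^2\le\frac1{Ks_2}+\frac{s_1}{s_0s_2}\le\frac3{Ks_2},\qquad\mathbb E\|\omega_1\|_2^2\le\frac1{Ks_1}+\frac1{s_0}\le\frac2{s_0}.$$
Every distribution satisfies $H(\omega)\ge-\ln\|\omega\|_2^2$. By Jensen's inequality, $\mathbb EH(\omega)\ge\ln(Ks_2/3)$ and $\mathbb EH(\omega_1)\ge\ln(s_0/2)$.

Substituting in (7), some realization satisfies, for all $\tau$,
$$\Phi(W\tilde p,\tau)\ge\frac{\gamma s_2s_0^2}{48e^2K}\ge\frac{\gamma s_0s_1s_2}{96e^2}.$$
The vector $\tilde p$ has mass less than one. Spread the missing mass uniformly to obtain a positive distribution $p_0\ge\tilde p$. Monotonicity of $\Phi$ and (6) finish the proof. ∎

The optimality condition for the weights now supplies the hard perturbations.

**Lemma 6.** *There are positive distributions $p_0,\tau$ on $[k]^n$ and vectors $A_1,\dots,A_d\in\mathbb R^d$ such that $\sum_iA_i(z)^2=\tau(z)^2$ for every $z$, and the matrix*
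$$J_0(i,j)=\sum_x\frac{(WA_i)(x)\,(WA_j)(x)}{(Wp_0)(x)}$$
*satisfies $\|J_0\|_2\le\mathrm{poly}(n)\,\Lambda^{-n/2}$.*

*Proof.* Take $p_0$ from Lemma 5 and write $G=G_{Wp_0}$. Let $\tau$ minimize $\Phi(Wp_0,\cdot)$, with minimum value $\Phi_0$. The Lagrange condition says that $\tau(z)^{-2}\sum_iG(z,i)^2/\tau(i)$ does not depend on $z$. Multiplying by $\tau(z)$ and summing over $z$ shows that this constant is $\Phi_0$. So the vectors
$$A_i(z)=\frac{G(z,i)}{\sqrt{\Phi_0\,\tau(i)}}$$
satisfy $\sum_iA_i(z)^2=\tau(z)^2$. Since $W^T\mathrm{diag}(Wp_0)^{-1}W=G^{-1}$,
$$J_0(i,j)=A_i^TG^{-1}A_j=\frac{G(i,j)}{\Phi_0\sqrt{\tau(i)\tau(j)}}.$$
Hence $\|J_0\|_2^2=1/\Phi_0$. ∎

*Proof of Theorem 1(b).* Take the reference $p'=(p_0+\tau)/2$. For $\theta\in\mathbb R^d$ and $\delta=200\epsilon$, put
$$\Delta=\sum_i\theta_iA_i,\qquad s=\sum_z\Delta(z),\qquad p_\theta=p'+\delta(\Delta-sp_0).$$
The entries of $p_\theta$ sum to one. Expanding the square gives
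$$\sum_x\frac{\big(W(\Delta-sp_0)\big)(x)^2}{(Wp_0)(x)}=\theta^TJ_0\theta-s^2.\tag{8}$$

Let $\theta$ be standard Gaussian. Each $\Delta(z)/\tau(z)$ is then standard Gaussian. By (8), the linear form $s$ satisfies $s^2\le\theta^TJ_0\theta$ for all $\theta$, so its variance is at most $\|J_0\|=o(1)$. By a union bound, the symmetric convex set
$$\mathcal K=\big\{\theta:\ |s|\le\tfrac1{200},\ \ |\Delta(z)|\le2\sqrt{\ln d}\;\tau(z)\text{ for all }z\big\}$$
has probability $1-o(1)$. On $\mathcal K$, the assumption on $\epsilon$ gives $|p_\theta-p'|\le(\tau+p_0)/4=p'/2$. So $p_\theta$ is a distribution and $Wp_\theta\ge Wp'/2$.

The expected $\tau$-mass of $\{z:|\Delta(z)|\le\tau(z)/50\}$ is below $1/50$. By Markov's inequality, this mass is below $1/2$ with probability at least $0.96$, and then $\|\Delta\|_1>1/100$. So for large $n$, conditioned on $\mathcal K$, we have $\|p_\theta-p'\|_1>\delta/200=\epsilon$ with probability at least $0.9$.

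By (8) and $Wp'\ge Wp_0/2$, Lemma 1 applies with $J=2\delta^2J_0$. It gives
$$N\ge\frac1{6\delta^2\|J_0\|_2}\ge\frac{\Lambda^{n/2}}{\mathrm{poly}(n)\,\epsilon^2}.\qquad∎$$

## 4 Quantum Identity Testing

In this section $V=V_{1/\sqrt3}$, so $\Lambda=\kappa^2$ and $\lambda=1/2$.

### 4.1 Upper bound

Consider a qubit whose basis in Problem 2 has axis $b$. With probability $|b_j|/\sqrt3$, for $j\in\{X,Y,Z\}$, measure $\sigma_j$ and report the outcome multiplied by the sign of $b_j$. With the remaining probability $1-\|b\|_1/\sqrt3\ge0$, report a uniformly random sign. The POVM element of the report $x$ is
$$\frac12\Big(I+\frac{x\,b\cdot\vec\sigma}{\sqrt3}\Big)=\sum_{z=\pm1}V(x,z)\,\frac{I+z\,b\cdot\vec\sigma}2.$$

Do this independently on all qubits. For any state, entangled or not, the result is a sample of $V^{\otimes n}p$, where $p$ is the outcome distribution of the state in the given basis. Algorithm 1 therefore solves Problem 2 with
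$$O\Big(\frac{\kappa^n}{\epsilon^2}+n2^n\Big)=O\Big(\frac{\kappa^n}{\epsilon^2}\Big)$$
copies. The measurements do not depend on earlier outcomes.

### 4.2 Lower bound

Take $\rho=\sum_zp(z)T_z$ and $\sigma=\sum_zp'(z)T_z$. Their outcome distributions in the basis $\{T_z\}$ are $p$ and $p'$. By Observation 1, an adaptive Pauli tester can be simulated with one sample of $V^{\otimes n}p$ or $V^{\otimes n}p'$ per copy. Theorem 1(b) completes the proof of Theorem 2.

The same states prove Theorem 3 when $\epsilon\le1/(1600\sqrt n)$. This restriction arises because the largest of $2^n$ standard Gaussians can be of order $\sqrt n$. To reach constant $\epsilon$, we replace each Gaussian by a Gaussian matrix on $O(\log n)$ qubits, whose norm is much better concentrated. Gaussian matrix perturbations were used for mixedness testing in [4].

*Proof of Theorem 3.* Let $\ell=\lceil\log_2n\rceil+1$ and $D=2^{\ell-1}\ge n$. Apply Lemma 6 to strings of length $n-\ell$, with $W=V^{\otimes(n-\ell)}$, and put $p'=(p_0+\tau)/2$.

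Let $\theta=(\theta_{ijl})$ be standard Gaussian, and let $\Theta_i$ be the $D\times D$ matrix with entries $\theta_{ijl}/\sqrt D$. Define
$$S_z=\frac1{\tau(z)}\sum_iA_i(z)\Theta_i,\qquad X_z=\begin{pmatrix}0&S_z\\S_z^T&0\end{pmatrix}.$$
With $\delta=5\epsilon\le1/16$, put
$$\sigma=\sum_zp'(z)\,T_z\otimes\frac I{2D},\qquad\rho_\theta=\sigma+\delta\sum_z\tau(z)\,T_z\otimes\frac{X_z}{2D}.$$
The $n$-qubit state $\sigma$ is separable, and $\rho_\theta$ has trace one.

*Positivity.* By Lemma 6, each $S_z$ has independent Gaussian entries of mean zero and variance $1/D$. Such a matrix satisfies $\Pr[\|S_z\|>2+t]\le e^{-Dt^2/2}$ [21, Theorem II.13]. So the symmetric convex set
$$\mathcal K=\{\theta:\|S_z\|\le4\text{ for all }z\}$$
has probability at least $1-2^ne^{-2n}$. On $\mathcal K$ we have $\delta\tau(z)\|X_z\|\le\tau(z)/4\le p'(z)/2$. Hence $\rho_\theta\succeq\sigma/2$.

*Distance.* On $\mathcal K$,
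$$\|\rho_\theta-\sigma\|_1=\delta\sum_z\tau(z)\frac{\|S_z\|_1}D\ge\frac\delta4\sum_z\tau(z)\frac{\|S_z\|_2^2}D.$$
Before conditioning, the last sum has mean $1$ and variance at most $2/D^2$. It exceeds $4/5$ with probability $1-o(1)$. So, conditioned on $\mathcal K$, we have $\|\rho_\theta-\sigma\|_1>\epsilon$ with probability $1-o(1)$.

*Information.* By Observation 1, the outcomes $x$ on the first $n-\ell$ qubits of a copy can be drawn before any axis is chosen. We only help the tester by revealing $x$ first and then allowing any POVM $\{E_y\}$, depending on $x$, on the last $\ell$ qubits. Write $\overline{\mathrm{tr}}=\mathrm{tr}/(2D)$ and $Q_x=\sum_zW(x,z)\tau(z)X_z$. The outcome probabilities are
$$P_\theta(x,y)=(Wp')(x)\,\overline{\mathrm{tr}}\,E_y+\delta\,\overline{\mathrm{tr}}(E_yQ_x),$$
and they are at least $P_0(x,y)/2$ on $\mathcal K$.

By Cauchy–Schwarz, $(\overline{\mathrm{tr}}\,E_yQ_x)^2\le\overline{\mathrm{tr}}\,E_y\cdot\overline{\mathrm{tr}}(E_yQ_x^2)$. Summing over $y$,
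$$\sum_y\frac{(\overline{\mathrm{tr}}\,E_yQ_x)^2}{\overline{\mathrm{tr}}\,E_y}\le\overline{\mathrm{tr}}\,Q_x^2=\frac1{D^2}\sum_{j,l}\Big(\sum_i(WA_i)(x)\,\theta_{ijl}\Big)^2.$$
Multiply by $\delta^2$, divide by $(Wp')(x)\ge(Wp_0)(x)/2$ and sum over $x$. This shows that Lemma 1 applies with
$$J=\frac{2\delta^2}{D^2}\,J_0\otimes I_{D^2},\qquad\|J\|_2=\frac{2\delta^2}D\|J_0\|_2.$$
Since $\kappa^\ell$ is polynomial in $n$, the number of copies satisfies
$$N\ge\frac D{6\delta^2\|J_0\|_2}\ge\frac{\kappa^n}{\mathrm{poly}(n)\,\epsilon^2}.\qquad∎$$

## References

[1] R. O'Donnell and J. Wright, Quantum spectrum testing, STOC 2015.

[2] C. Bădescu, R. O'Donnell and J. Wright, Quantum state certification, STOC 2019.

[3] S. Bubeck, S. Chen and J. Li, Entanglement is necessary for optimal quantum property testing, FOCS 2020.

[4] S. Chen, B. Huang, J. Li and A. Liu, Tight bounds for quantum state certification with incoherent measurements, FOCS 2022.

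[5] N. Yu, Sample "optimal" quantum identity testing via Pauli measurements, arXiv preprint, September 2020.

[6] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, Near-optimal mixedness testing with Pauli measurements, arXiv:2608.18839.

[7] L. Paninski, A coincidence-based test for uniformity given very sparsely sampled discrete data, IEEE Trans. Inf. Theory 54 (2008).

[8] G. Valiant and P. Valiant, An automatic inequality prover and instance optimal identity testing, FOCS 2014.

[9] O. Goldreich, The uniform distribution is complete with respect to testing identity to a fixed distribution, in *Computational Complexity and Property Testing*, Springer, 2020.

[10] O. Sheffet, Locally private hypothesis testing, ICML 2018.

[11] J. Acharya, C. Canonne and H. Tyagi, Inference under information constraints I: Lower bounds from chi-square contraction, IEEE Trans. Inf. Theory 66 (2020).

[12] Y. Liu and J. Acharya, Quantum state testing with restricted measurements, arXiv:2408.17439.

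[13] Y. Polyanskiy, A. T. Suresh and Y. Wu, Sample complexity of population recovery, COLT 2017.

[14] S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141, Section 10.30.56.

[15] J. Acharya, C. Canonne, Y. Liu, Z. Sun and H. Tyagi, Interactive inference under information constraints, IEEE Trans. Inf. Theory 68 (2022).

[16] U. Keskin, J. Luo, M. Majid and M. Radzihovsky, Tight lower bounds for state tomography with limited entanglement, arXiv:2609.05718.

[17] Z. Liu, Optimal single-copy estimation of quantum state moments: the power of adaptivity, arXiv:2609.37781.

[18] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976).

[19] I. Diakonikolas and D. M. Kane, A new approach for testing properties of discrete distributions, FOCS 2016.

[20] A. D. Wyner, The common information of two dependent random variables, IEEE Trans. Inf. Theory 21 (1975).

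[21] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
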